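# A SHORT PROOF OF THE DESCENT THEOREMS FOR LINEARLY CONSTRAINED NONLINEAR MINIMAX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of Lukšan's result that his compact variable metric method yields a feasible descent direction at every regular feasible point violating the first-order optimality conditions, provided the tolerance for active functions is small enough. The direction vector has a constant negative scalar product with all points of a certain affine set. This one fact covers the ordinary step, the deletion of a function and the deletion of a constraint. No inverse matrix is updated and no auxiliary quadratic program is introduced.

## 1. INTRODUCTION

We consider the problem

$$
\text{minimize } F(x)=\max_{i\in K}f_i(x)\quad\text{subject to}\quad a_j^Tx\ge b_j,\ j\in L, \tag{1.1}
$$

where $x\in R_n$ and the index sets $K\ne\emptyset$ and $L$ are finite. Fix a feasible point $x$ at which all the functions $f_i$ are differentiable. We write $f_i$, $g_i$ and $F$ for their values, their gradients and their maximum at $x$, and we put

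$$
I=\{i\in K: f_i=F\},\qquad J=\{j\in L: a_j^Tx=b_j\}.
$$

A vector $s$ is a *feasible descent direction* if

$$
g_i^Ts<0,\ i\in I,\qquad a_j^Ts\ge0,\ j\in J. \tag{1.2}
$$

Since $F'(x;s)=\max_{i\in I}g_i^Ts$, every sufficiently short step along such a vector preserves feasibility and decreases $F$.

The point $x$ is *regular* if the vectors $[g_i^T,1]^T$, $i\in I$, and $[a_j^T,0]^T$, $j\in J$, are linearly independent. At a regular point the equations

$$
\sum_{i\in I}u_ig_i=\sum_{j\in J}v_ja_j,\qquad \sum_{i\in I}u_i=1 \tag{1.3}
$$

therefore have at most one solution. The first-order optimality conditions require a solution with $u\ge0$ and $v\ge0$. They can fail in three ways: there is no solution, some $u_k$ is negative, or some $v_l$ is negative.

The main theoretical result of Lukšan [4] is that, in each of these situations, one linear system produces a feasible descent direction. In the last two, the offending index is deleted first. The three situations are the subjects of Theorems 2.2, 2.3 and 2.4 of [4], whose proofs rest on explicit inverses and on lemmas from [3] and [5].

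The deletion rule goes back to Rosen's gradient projection method [7], and projected directions were used for minimax problems by Charalambous and Conn [1]. The shortest earlier justification of the rule known to us is the active-set argument for quadratic programming in [6, Theorem 16.5]. Our proof starts instead from Wolfe's criterion for the point of least norm in an affine hull ([8]; see also [2, Lemma 2]). Lemma 2.2 below is a form of that criterion. What we add is the observation that (1.3) places a multiple of the deleted vector in the affine set generated by the remaining ones, so that the criterion settles the deleted index too.

Section 2 proves the three theorems together. Section 3 covers the remaining Theorem 2.1 of [4] and the explicit bound on the tolerance. Section 4 compares the proofs. No cited result is used in any proof.

## 2. PROPERTIES OF THE DIRECTION VECTOR

Let $\emptyset\ne P\subset K$ and $Q\subset J$ be the sets of retained functions and constraints. Let $S$ be any matrix whose columns form a basis of $\{d: a_j^Td=0,\ j\in Q\}$, with $SS^T=0$ if this subspace is trivial. Thus

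$$
S^Ty=0\iff y\in\operatorname{span}\{a_j:j\in Q\}. \tag{2.1}
$$

**Definition 2.1.** The *direction vector for $(P,Q)$* is the vector $s$ determined, together with numbers $w_i$, $i\in P$, and $z$, by

$$
g=\sum_{i\in P}w_ig_i,\qquad \sum_{i\in P}w_i=1,\qquad s=-SS^Tg,\qquad f_i+g_i^Ts=z,\ i\in P. \tag{2.2}
$$

We write $\sigma=\|S^Tg\|^2=-g^Ts$.

Let $\tilde B$ have the columns $S^Tg_i$, $i\in P$, let $f$ have the components $f_i$, $i\in P$, and let $e$ be the vector of ones. Eliminating $g$ and $s$ from (2.2) leaves the square system

$$
\tilde B^T\tilde Bw+ze=f,\qquad e^Tw=1, \tag{2.3}
$$

which is system (2.4) of [4]. The *nonsingularity condition* of [4] requires $D=\tilde B^T\tilde B+\lambda ee^T$ to be nonsingular for $\lambda>0$. Since $w^TDw=\|\tilde Bw\|^2+\lambda(e^Tw)^2$, it says that $\tilde Bw=0$ and $e^Tw=0$ imply $w=0$.

The first lemma only shows that the direction vector is well defined.

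**Lemma 2.1.** If $x$ is regular and $P\subset I$, the nonsingularity condition holds. Whenever this condition holds, (2.2) has exactly one solution.

**Proof.** Let $\tilde Bw=0$ and $e^Tw=0$. By (2.1), $\sum_{i\in P}w_i[g_i^T,1]^T$ is a combination of the vectors $[a_j^T,0]^T$, $j\in Q$, so regularity gives $w=0$.

For the second assertion, let $(w,z)$ solve the homogeneous form of (2.3). Multiplying the first equation by $w^T$ gives $\tilde Bw=0$. Hence $w=0$, and then $z=0$. □

We associate with $(P,Q)$ the affine set

$$
M=\Big\{\sum_{i\in P}\mu_ig_i-\sum_{j\in Q}\nu_ja_j:\ \sum_{i\in P}\mu_i=1\Big\},
$$

where the coefficients may have either sign.

**Lemma 2.2.** Let $P\subset I$ and let (2.2) hold. Then

$$
m^Ts=-\sigma\quad\text{for every } m\in M, \tag{2.4}
$$

and $\sigma>0$ if $0\notin M$.

**Proof.** We have $g_i^Ts=z-F$ for $i\in P$ and $a_j^Ts=0$ for $j\in Q$. Hence $m^Ts$ is constant on $M$, and its value at $g\in M$ is $-\sigma$. If $\sigma=0$, then $g$ is a combination of the $a_j$, $j\in Q$, by (2.1), so $0\in M$. □

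**Theorem 2.1.** Let $x$ be a regular feasible point, and let one of the following cases occur.

(a) The equations (1.3) have no solution, and $(P,Q)=(I,J)$.

(b) They have a solution with $u_k<0$, and $(P,Q)=(I\setminus\{k\},J)$.

(c) They have a solution with $v_l<0$, and $(P,Q)=(I,J\setminus\{l\})$.

Then the direction vector $s$ for $(P,Q)$ is a feasible descent direction, and $F'(x;s)=-\sigma<0$. In case (c), moreover, $a_l^Ts>0$.

**Proof.** In case (b) the set $P$ is nonempty because $\sum u_i=1$. Thus $s$ is well defined in all cases.

The relation $0\in M$ would give a solution of (1.3) that vanishes outside $P$ and $Q$. In case (a) there is no solution, and in cases (b) and (c) the only solution is nonzero at the deleted index. So $0\notin M$, and Lemma 2.2 gives

$$
g_i^Ts=-\sigma<0,\ i\in P,\qquad\text{while}\qquad a_j^Ts=0,\ j\in Q.
$$

Only the deleted index remains. In cases (b) and (c) respectively, (1.3) can be written as

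$$
\frac{u_k}{u_k-1}\,g_k=\frac{1}{1-u_k}\Big(\sum_{i\in P}u_ig_i-\sum_{j\in Q}v_ja_j\Big)\in M,
\qquad
v_la_l=\sum_{i\in P}u_ig_i-\sum_{j\in Q}v_ja_j\in M.
$$

Substituting these points into (2.4), we obtain

$$
g_k^Ts=-\sigma+\frac{\sigma}{u_k}<-\sigma,\qquad a_l^Ts=-\frac{\sigma}{v_l}>0, \tag{2.5}
$$

respectively. □

The statements in [4] are phrased in terms of the set $I_\varepsilon=\{i\in K:f_i\ge F-\varepsilon\}$, with regularity as a standing assumption. We check that Theorem 2.1 contains them in full.

*Theorem 2.2 of [4]* asserts that, for some $\varepsilon>0$, the nonsingularity condition holds for $(I_\varepsilon,J)$, and either the corresponding direction vector is a feasible descent direction or

$$
\text{the } f_i,\ i\in I_\varepsilon,\text{ are all equal, and (1.3) is solvable with } I_\varepsilon \text{ in place of } I. \tag{2.6}
$$

Take any $\varepsilon>0$ smaller than all the numbers $F-f_i$, $i\notin I$. Then $I_\varepsilon=I$, and the assertion follows from Lemma 2.1 and case (a).

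*Theorems 2.3 and 2.4 of [4]* assume (2.6) for a given $\varepsilon>0$. Since $I\subset I_\varepsilon$, this forces $I_\varepsilon=I$. They test the signs of the vectors $w$ and $(A^TA)^{-1}A^Tg$ computed from (2.2) for $(I,J)$, where $A$ has the columns $a_j$, $j\in J$. These are the vectors $u$ and $v$ of (1.3). Indeed, $w=u$, $g=Av$, $s=0$, $z=F$ solves (2.2), and the solution is unique. The two theorems are therefore cases (b) and (c).

Theorem 2.1 gives slightly more than these statements. Theorem 2.4 of [4] requires the new basis to arise from the old one by appending an orthogonal column, whereas case (c) allows every basis. The slopes (2.5) are exact, and second derivatives are not needed.

The three cases exhaust the regular points at which (1.2) can be satisfied. If (1.3) has a solution with $u\ge0$ and $v\ge0$, then (1.2) would give

$$
0>\sum_{i\in I} u_ig_i^Ts=\sum_{j\in J} v_ja_j^Ts\ge0 .
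$$

Such a point need not be a minimizer, as $F(x)=x^3$ at $x=0$ shows. The informal summary following Theorem 2.4 in [4], which speaks of all points that do not solve (1.1), should thus be read in the first-order sense.

## 3. NEARLY ACTIVE FUNCTIONS

Two further assertions of [4] allow $I_\varepsilon\ne I$. They are its Theorem 2.1 and the sufficient condition (2.15) found in the proof of its Theorem 2.2. Neither was needed above. We include them for completeness, with condensed versions of Lukšan's computations.

**Theorem 3.1.** Let $\varepsilon>0$, let the nonsingularity condition hold for $(P,Q)=(I_\varepsilon,J)$, and let $s$ be the direction vector. Then

$$
F'(x;s)=z-F=-\sigma-\sum_{i\in I_\varepsilon}w_i(F-f_i). \tag{3.1}
$$

The vector $s$ is a feasible descent direction under either of the following conditions:

(a) $w\ge0$ and $\sigma>0$;

(b) $\varepsilon\|p\|_1<1-\lambda e^Tp$, where $\lambda>0$ and $Dp=e$.

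In case (b), $g_i^Ts<0$ holds for all $i\in I_\varepsilon$.

**Proof.** We have $a_j^Ts=0$ for $j\in J$ and $g_i^Ts=z-F$ for $i\in I$. Summing the last equations of (2.2) with the weights $w_i$ gives $z=w^Tf-\sigma$. This proves (3.1) and case (a).

In case (b), put $\delta=1-\lambda e^Tp$, so that $\tilde B^T\tilde Bp=\delta e$. Multiplying the first equation of (2.3) by $p^T$ gives $\delta+z\,e^Tp=p^Tf$. For $i\in I_\varepsilon$ it follows that

$$
(e^Tp)\,g_i^Ts=(e^Tp)(z-f_i)=p^T(f-f_ie)-\delta\le\varepsilon\|p\|_1-\delta<0 .
$$

Finally, $e^Tp=p^TDp>0$. □

## 4. COMPARISON WITH EARLIER PROOFS

Table 1 lists the tools used for each case. The lemma numbers in the middle column are those of [4]. For the proofs of its Lemmas 2.3, 2.4, 2.6 and 2.8, that paper refers to [3] and [5].

**Table 1.**

| Case | Proof in [4] | Point of $M$ substituted into (2.4) |
|---|---|---|
| No deletion | Lemmas 2.2–2.5, three subcases and an estimate in $\varepsilon$ | $g_i$ |
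| Function deleted | The same estimate, with Lemmas 2.6 and 2.7 | $u_kg_k/(u_k-1)$ |
| Constraint deleted | The same estimate, Lemmas 2.4 and 2.8, a bordered inverse and two Sherman–Morrison updates | $v_la_l$ |

The argument of [6, Theorem 16.5] can also be adapted to cases (b) and (c), and it is already much shorter than that of [4]. The adaptation has four steps.

1. Identify (2.2) with the optimality system of a quadratic program having the additional variable $z$.
2. Check that the Hessian of this program, which is singular, is positive definite on the null space of the retained constraints.
3. Subtract the optimality systems before and after the deletion, and multiply by the step to obtain a weak inequality for the deleted index.
4. Exclude equality by the second-order condition and linear independence, and pass from descent for the quadratic program to descent for $F$.

The proof in Section 2 shares with this argument the use of linear independence to exclude a zero step. It needs neither the auxiliary program, nor the second-order condition, nor the subtraction of two systems. The retained functions and the deleted index are handled by the single identity (2.4), which also gives case (a).
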